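# EXACT MINIMAX CONSTANTS FOR THE SUM OF SQUARED JUMPS UNDER SEQUENTIAL SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function on $[0,1]$ is the sum of a function with a known bound on its derivative and a step function whose jumps are at least $\xi$ apart. It is measured $n$ times, with independent normal errors of known variance $\sigma^2$, at points which may depend on earlier measurements. We ask how well the sum $\gamma$ of the squared jump sizes can be estimated, given that $\gamma\le\Gamma$. If $n\xi^2\to\infty$, the minimax mean squared error is asymptotic to $16\sigma^2\Gamma m/n$, where $m$ is the largest possible number of jumps. If $n\xi^2\to0$ and $n\xi/\log n\to\infty$, it is asymptotic to

$$\frac{8}{\sqrt{2\pi e}}\,\frac{\sigma^2\Gamma}{n\xi}\,\log\frac1{n\xi^2}.$$

Uniformly consistent estimation is possible if and only if $n\xi/\log n\to\infty$, whereas deterministic designs require $n\xi^{3/2}\to\infty$. For $n\xi\to\infty$ and $n\xi^2=o(\log n)$ we also find the limiting minimax power of tests for jumps. For closely spaced jumps, the upper bounds come from a stopping rule which selects small jumps with probability proportional to their unknown squared size. The matching lower bounds come from a pathwise inequality for likelihood ratios.

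*AMS subject classifications.* 62G10, 62L05, 62C20.

*Key words and phrases.* Adaptive sampling, jump detection, minimax lower bound, quadratic functional, square root boundary.

## 1. Introduction.

**1.1. Background.** Müller and Stadtmüller (1999) proposed to measure the discontinuity of a regression function by the sum $\gamma$ of its squared jumps. This quantity remains informative when the jumps are too many and too small to be found one by one. They estimate it from $n$ equidistant observations, using squared differences up to a span $L$, and assume that the jumps are at least $\xi=2L/n$ apart, with $L^2/n\to\infty$. The variance of their estimator is of order $1/L$, and the choice $L\asymp n^{2/3}$ leads to their mean squared error rate $n^{-2/3}$. For later work on jump detection with a given design, see Dai, Zhou and Tong (2018), Wu and Zhou (2019) and Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023).

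Jumps can be located much more accurately when the design points are chosen sequentially; compare Burnashev and Zigangirov (1974), Hall and Molchanov (2003), Castro, Willett and Nowak (2005), Lan, Banerjee and Michailidis (2009) and Park et al. (2019). These papers concern jumps or edges which are individually detectable. They leave open how far the accuracy for $\gamma$, and the condition on the spacing, can be improved when both the estimator and the design are at our disposal. This is the question studied here.

The closest earlier work concerns a mean vector $\theta\in\mathbf R^d$ whose coordinates are sampled adaptively $n$ times [Haupt, Castro and Nowak (2011)]. Castro (2014) showed that detecting a vector with a given number of equal nonzero entries requires $\|\theta\|^2$ to be at least of order $d/n$. Procedures for related problems in which the number and size of the entries are unknown lose logarithmic factors [Jamieson, Haas and Recht (2016), Saad, Verzelen and Carpentier (2023)]. Lee and Valiant (2021) use stopped random walks to estimate, at the optimal order, the fraction of coins of one type when two types are separated by a known gap. We shall find the exact logarithmic factor and the exact constant, both for detection and for estimation of $\|\theta\|^2$, without a gap or sparsity assumption. To our knowledge these results are also new.

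**1.2. Model.** We use the function classes of Müller and Stadtmüller (1999). Let $S_C(M)$ consist of the continuously differentiable $g$ on $[0,1]$ with $|g'|\le M$. Let $S_D(\xi)$ consist of the right-continuous step functions $h$ whose jump points are at distance at least $\xi$ from each other and from $0$ and $1$. For $f=g+h$, write $\gamma(f)$ for the sum of the squared jumps of $h$. We assume $\xi=\xi_n\le1/2$, so that the largest possible number of jumps is

$$m=\lfloor1/\xi\rfloor-1\ge1 .$$

The data are

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with i.i.d. $\mathcal N(0,\sigma^2)$ errors. In a *sequential design*, $x_i\in[0,1]$ is a measurable function of the earlier data and of an independent randomization. The positive constants $M,\Gamma,\sigma$ are fixed. They and $\xi$ are known. The minimax risk is

$$R_n(\xi)=\inf\ \sup\big\{E_f(\hat\gamma-\gamma(f))^2:\ f\in S_C(M)+S_D(\xi),\ \gamma(f)\le\Gamma\big\}, \tag{1.2}$$

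where the infimum is over all sequential designs and all estimators.

**1.3. Aims and overview.** We determine (1.2) up to a factor $1+o(1)$ when $n\xi^2\to\infty$, and when $n\xi^2\to0$ with $n\xi/\log n\to\infty$. The first range is that of Müller and Stadtmüller, and there no design improves on their order $1/L$. In the second range sequential designs improve on the rate of every deterministic design, and the risk involves the constant

$$\kappa=\sqrt{\pi e/2},\qquad 1/\kappa=E(Z^2-1)^+,\quad Z\sim\mathcal N(0,1). \tag{1.3}$$

The designs are described in Section 2 and the results are stated in Section 3. Section 4 contains the proofs. They rest on two lemmas, one for the upper and one for the lower bounds, which are proved in the Appendix.

## 2. A sequence model and proposed designs.

**2.1. Increments as coordinates.** In the *sequence model* the parameter is $\theta\in\mathbf R^d$. At each of $n$ steps one chooses an index $j$ sequentially and receives a *draw* $\theta_j+Z$, with a fresh standard normal $Z$. The target is $Q=\|\theta\|^2$.

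To connect this with (1.1), take $d=\lceil1/\xi\rceil$ and

$$\theta_j=\frac{f(j/d)-f((j-1)/d)}{\sigma\sqrt2}. \tag{2.1}$$

One draw then costs two measurements. Each interval $((j-1)/d,j/d]$ contains at most one jump, so the triangle inequality in $\mathbf R^d$ gives

$$\big|\sqrt{2\sigma^2Q}-\sqrt\gamma\,\big|\le M/\sqrt d. \tag{2.2}$$

**2.2. Sampling in proportion to squared size.** Consider one coordinate, with value $\vartheta$. Interpolate the partial sums of its draws by independent Brownian bridges. This produces a Brownian motion $S_t$ with drift $\vartheta$, and following it up to time $t$ costs $\lceil t\rceil$ draws. The usual unbiased estimator of $\vartheta^2$ at time $t$ is

$$U_t=(S_t/t)^2-1/t .$$

Given $0<\lambda<t_0<t_1$, treat the coordinates independently as follows.

1. Observe up to time $t_0$, and retain the coordinate with probability $\min(1,\lambda U_{t_0}^+)$.
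2. If it is retained, continue until $U_t=0$ or $t=t_1$. A retained coordinate with $U_t>0$ on all of $[t_0,t_1]$ is a *survivor*. Put $X=\max(U_{t_0},1/\lambda)$ for a survivor and $X=0$ otherwise.
3. Independently, with probability $\lambda/t_1$, make a fresh run up to time $t_1$, and let $X'$ be $t_1/\lambda$ times the negative part of the resulting $U_{t_1}$. Otherwise put $X'=0$.

The estimator is

$$\hat Q=\sum_{j=1}^d(X_j-X_j'). \tag{2.3}$$

If the procedure calls for more than $n$ draws, we stop and report $0$. The associated test omits step 3. It rejects if there is a survivor or if more than $n$ draws are called for.

Step 2 stops when $|S_t|$ falls to $\sqrt t$. Square root boundaries, and the special role of the coefficient 1, go back to Blackwell and Freedman (1964), Breiman (1967) and Shepp (1967). The weights are of the type introduced by Horvitz and Thompson (1952).

What makes the rule work is that $U_t$ is a martingale in reversed time. Apart from the truncation at 1 in step 1, a coordinate is therefore still being followed at time $t$ with probability exactly $\lambda EU_t^+$. This tends to $\lambda\vartheta^2$ as $t\to\infty$, and it equals $\lambda/(\kappa t)$ when $\vartheta=0$. Thus small coordinates are selected in proportion to their squares, and their contribution to $Q$ can be estimated by counting.

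**2.3. A design for widely spaced jumps.** When $n\xi^2\to\infty$, the error (2.2) is too large, and we first narrow down the jumps. Fix $\epsilon\in(0,1/4)$ and put $\rho=n/m^2$. In *Case I*, $m\ge\rho^{3/7}$, let $a=3/10$. In *Case II*, $m<\rho^{3/7}$, let $a=4/15$. Set

$$N=\lceil m\rho^a\rceil,\qquad q=\lceil\log_2\rho\rceil,\qquad b=\Big\lfloor\frac{\epsilon n}{3qN}\Big\rfloor,\qquad \tau=\frac{2M}N+9\sigma\sqrt{\frac{\log\rho}{b}} .$$

Divide $(0,1]$ into $N$ equal cells, open on the left, and bisect each cell $q$ times. At each bisection take $b$ fresh measurements at each endpoint and at the midpoint, and keep the half whose estimated increment is larger in absolute value. *Flag* the final interval if its estimated increment exceeds $\tau$ in absolute value. The cell endpoints and the $F$ flagged intervals determine a partition of $(0,1]$ with at most $2N$ unflagged intervals.

Taking $t$ fresh measurements at each end of an interval with increment $\delta$ gives an unbiased estimate of $\delta^2$, namely the squared difference of the two means minus $2\sigma^2/t$. Its variance is

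$$8\sigma^2\delta^2/t+8\sigma^4/t^2. \tag{2.4}$$

Use $t=\lfloor(1-2\epsilon)n/(2F)\rfloor$ for flagged intervals. In Case I use $t=\lfloor\epsilon n/(4N)\rfloor$ for unflagged intervals, and in Case II ignore them. Let $\hat\gamma$ be the sum of these estimates. At most $n$ measurements are used.

## 3. Asymptotic risk and tests for jumps.

The two ranges for estimation are

$$n\xi^2\to\infty, \tag{A1}$$

$$n\xi^2\to0\quad\text{and}\quad n\xi/\log n\to\infty. \tag{A2}$$

**THEOREM 3.1.** *Under* (A1), $\;R_n(\xi)\sim16\,\sigma^2\Gamma m/n$.

For $\xi=2L/n\to0$ this is $8\sigma^2\Gamma/L$. The asymptotic variance in Theorem 4.1 of Müller and Stadtmüller (1999) contains the term $48\sigma^2\gamma/(5L)$, which at $\gamma=\Gamma$ exceeds our bound by only 20%. In particular, at their spacing $\xi\asymp n^{-1/3}$, no estimator and no design improves the rate $n^{-2/3}$. All our lower bounds use $g=0$, so they persist if the interaction between $g$ and $h$ is held fixed at zero, as their model permits.

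Our main result concerns closer jumps.

**THEOREM 3.2.** *Under* (A2),

$$R_n(\xi)\sim\frac{4}{\kappa}\,\frac{\sigma^2\Gamma}{n\xi}\,\log\frac1{n\xi^2},\qquad \frac4\kappa=\frac8{\sqrt{2\pi e}} .$$

**COROLLARY 3.1.** (a) $R_n(\xi)\to0$ *if and only if* $n\xi/\log n\to\infty$.

(b) *If $\xi\le1/3$ and the infimum in* (1.2) *is restricted to deterministic designs, it is at least $c\min\{1,(n^2\xi^3)^{-1}\}$, where $c>0$ depends only on $\sigma$ and $\Gamma$.*

Part (b) is the classical obstruction for quadratic functionals [compare Donoho and Nussbaum (1990), Ingster and Suslina (2003)] and is included for comparison. Deterministic designs can accommodate at most $o(n^{2/3})$ jumps, while sequential designs accommodate $o(n/\log n)$.

We turn to testing, under the condition

$$n\xi\to\infty\quad\text{and}\quad n\xi^2=o(\log n). \tag{A3}$$

For $\alpha\in(0,1)$, consider all sequential designs and all tests of level $\alpha$ for $H_0\colon\gamma(f)=0$ within $S_C(M)+S_D(\xi)$. Let $\beta_n(\gamma_n)$ be the infimum of their maximal type II error probability over $\gamma(f)\ge\gamma_n$.

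**THEOREM 3.3.** *Under* (A3), *for every $x>0$,*

$$\beta_n\Big(x\,\frac{4\sigma^2\log(1/\xi)}{\kappa\,n\xi}\Big)\to(1-\alpha)e^{-x}.$$

Theorems 3.2 and 3.3 are derived from the following result for the sequence model, where $d=d_n$ and minimax again refers to all sequential designs.

**THEOREM 3.4.** (a) *Suppose that $\ell=\log(d^2/n)\to\infty$ and $\lambda_0=\kappa n/(d\ell)\to\infty$. For fixed $G>0$, the minimax mean squared error for $Q$ over $\{Q\le G\}$ is asymptotic to $G/\lambda_0$.*

(b) *Suppose that $d\to\infty$ and $n/d\to\infty$, and put $\lambda_1=\kappa n/(d\log d)$. Let $0\le z_n\to0$ and $x_n\to x>0$. The minimax type II error probability of level $\alpha$ tests of $Q\le z_n/\lambda_1$ against $Q\ge x_n/\lambda_1$ tends to $(1-\alpha)e^{-x}$.*

The source of the logarithm is visible in a consequence of Lemma A2. For every stopping time $T$ of a Brownian motion with unknown drift $\vartheta$,

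$$\int_{\mathbf R}P_\vartheta(T=\infty)\,\frac{d\vartheta}{|\vartheta|^3}\le\kappa\,E_0T. \tag{3.1}$$

A rule which keeps a coordinate with probability $\lambda\vartheta^2$ over a range of values of $\vartheta$ must therefore pay separately for each order of magnitude in that range.

The results require normal errors, a known variance and the freedom to return to any point of the domain. We make no claim about the constant in (1.2) when $n\xi^2$ has a finite positive limit, or about testing outside (A3).

## 4. Proofs of the main results.

Throughout, $\epsilon>0$ is small and fixed, and is sent to $0$ after $n\to\infty$. Constants may depend on $\epsilon$, and remainder terms are uniform in the unknown parameter. For a random variable, $\|\cdot\|_2$ denotes the $L^2$ norm.

We use the van Trees inequality [Gill and Levit (1995)] in the following form. Suppose a family of densities is smooth in $\eta$ on a compact interval, with centered score and Fisher information $I(\eta)$. Then every estimator satisfies

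$$\sup_\eta E_\eta(\hat\eta-\eta)^2\ge\Big(\sup_\eta I(\eta)+C\Big)^{-1}, \tag{4.1}$$

where $C$ depends only on the length of the interval.

**4.1. Proof of Theorem 3.1.** For the lower bound, let $f$ alternate between the values $\pm\sqrt{\gamma/(4m)}$ on $m+1$ equal intervals. Under every design, the Fisher information for $\gamma$ is $n/(16\sigma^2m\gamma)$. Since $n/m\to\infty$, (4.1) on $[(1-\epsilon)\Gamma,\Gamma]$ gives the claim.

For the upper bound use the design of Section 2.3. By (A1), $\rho\to\infty$, so for large $n$ each cell contains at most one jump. Call a cell *regular* if the errors of all its $2q$ estimated increments are at most $\tau/2$ in absolute value. Each error is $\mathcal N(0,2\sigma^2/b)$ given the earlier bisections. Hence a cell is irregular with probability at most $4q\rho^{-5}\le\rho^{-4}$.

The function $g$ contributes at most $\tau/4$ to the increment over any half. In a regular cell, the estimated increment over a half without a jump is thus at most $3\tau/4$ in absolute value. Over a half with a jump of size at least $2\tau$ it is at least $5\tau/4$. So in regular cells every flagged interval contains a jump, and every jump of size at least $2\tau$ ends up in a flagged interval.

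Let $D$ be the sum of the squared jumps outside the flagged intervals. It follows that $EF\le m+N\rho^{-4}=m(1+o(1))$ and, by Minkowski's inequality,

$$\|D\|_2\le4m\tau^2+\Gamma\rho^{-2}=O\big(m^{-1}\rho^{-2a}+\rho^{a-1}\log^2\rho\big). \tag{4.2}$$

The squared increments of $g$ over the partition sum to at most $M^2/N$, so those of $f$ sum to at most $\Gamma+o(1)$. By (2.4), the variance of $\hat\gamma$ given the bisection stage is at most

$$\frac{16\sigma^2(\Gamma+o(1))F}{(1-2\epsilon)n}+O\Big(\frac{N^3}{n^2}\Big)+O\Big(\frac{ND+1}n\Big),$$

where the last term occurs only in Case I. The second term is $O(\rho^{3a-1}m/n)=o(m/n)$. The last has expectation $o(m/n)$, by (4.2) and because $m\to\infty$ in Case I.

It remains to show that the conditional bias has $L^2$ norm of smaller order than $\sqrt{m/n}=(m\rho)^{-1/2}$. Flagged intervals have length at most $1/(\rho N)$. They contribute $O(\sqrt m/(\rho N))$, which is negligible. In Case I the unflagged intervals contribute at most $2M\sqrt{mD}/N+M^2/N$. The norm of this, multiplied by $(m\rho)^{1/2}$, is

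$$O(\rho^{-1/10}+\rho^{1/5-3/14})=o(1).$$

In Case II they contribute $-D$, and

$$(m\rho)^{1/2}\|D\|_2=O(\rho^{-1/30}+\rho^{5/7-11/15}\log^2\rho)=o(1).\qquad\square$$

**4.2. Proof of Theorems 3.2 and 3.3 and of Corollary 3.1.** We assume Theorem 3.4, which is proved below.

*Upper bounds.* Use (2.1), with $d\sim1/\xi$ and $\lfloor n/2\rfloor$ draws. For estimation put $\hat\gamma=2\sigma^2\hat Q$. By (2.2), eventually $Q\le(\Gamma+\epsilon)/(2\sigma^2)$, so Theorem 3.4(a) provides an estimator with

$$E(\hat\gamma-2\sigma^2Q)^2\le(1+o(1))\,\frac{4\sigma^2(\Gamma+\epsilon)}{\kappa\,n\xi}\log\frac1{n\xi^2}.$$

Moreover $(2\sigma^2Q-\gamma)^2=O(\xi)$, which is negligible under (A2).

For testing, the separation in Theorem 3.3 is asymptotic to $2\sigma^2x/\lambda_1$, and (A3) gives $\lambda_1/d\to0$. By (2.2), $\lambda_1Q=o(1)$ under $H_0$ and $\lambda_1Q\ge x-o(1)$ under the alternative. Now apply Theorem 3.4(b).

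*Lower bounds.* Fix an integer $k\ge1$ and divide $[0,1]$ into $m+1$ equal cells. Select $d=\lfloor m/(k+1)\rfloor$ blocks of $k$ consecutive cells, so that an unused cell precedes and follows each block. Let $f_\theta=(-1)^r\sigma\theta_j$ on the $r$th cell of block $j$, and $f_\theta=0$ on unused cells. Then $f_\theta\in S_D(\xi)$ and

$$\gamma(f_\theta)=(4k-2)\sigma^2Q. \tag{4.3}$$

A measurement in block $j$ is equivalent to one draw of coordinate $j$. A measurement elsewhere is pure noise and can be simulated. Every regression procedure thus yields a procedure for the sequence model with $n$ draws.

Since $d\sim1/((k+1)\xi)$, Theorem 3.4(a) with $G=\Gamma/((4k-2)\sigma^2)$ gives

$$R_n(\xi)\ge(1+o(1))\,\frac{4k-2}{k+1}\,\frac{\sigma^2\Gamma}{\kappa\,n\xi}\log\frac1{n\xi^2}.$$

Likewise, Theorem 3.4(b) bounds the lower limit in Theorem 3.3 from below by $(1-\alpha)\exp\{-4x(k+1)/(4k-2)\}$. Letting $k\to\infty$ proves both theorems.

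*Corollary 3.1(a).* The risk is nonincreasing in $\xi$. Sufficiency therefore follows from Theorem 3.2 applied to $\min(\xi,n^{-2/3})$. Conversely, suppose that $R_n(\xi)\to0$ and $n\xi=O(\log n)$ along a subsequence. Choose $a_n\to\infty$ with $a_n\le\log n$ and $a_nR_n(\xi)\to0$. Along this subsequence, eventually $R_n(\xi)\ge R_n(a_n\log n/n)\asymp1/a_n$, a contradiction.

*Corollary 3.1(b).* Take $k=1$ in (4.3), and let $T_j$ be the number of design points in block $j$. There are $\lceil d/2\rceil$ blocks with $T_j\le2n/d$. On these let the $\theta_j$ equal $\pm u$ with independent fair signs, where $u^2=\min\{\sqrt d/n,\ \Gamma/(2\sigma^2d)\}$, and let the other coordinates vanish. The likelihood ratio of this mixture against $\theta=0$ has second moment

$$\prod\cosh(T_ju^2)\le\exp(n^2u^4/d)\le e,$$

the product being over the chosen blocks. The total variation distance is therefore bounded away from 1, while $\sigma^2du^2\le\gamma\le\Gamma$ under the mixture. Le Cam's two-hypothesis bound completes the proof. $\square$

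**4.3. Proof of Theorem 3.4: upper bounds.** Consider the procedure of Section 2.2, at first without a limit on the number of draws. For one coordinate define

$$V(s,t)=U_s\,1\{U_r>0\text{ for all }r\in[s,t]\},\qquad \mu(t)=EU_t^+,$$

and write $V=V(t_0,t_1)$. Given the whole path $S$, the coordinate survives with probability $\min(1,\lambda V)$, and then $X=\max(V,1/\lambda)$. Thus $E(X\mid S)=V$ and $\operatorname{var}(X\mid S)\le V/\lambda$. Also $EX'=EU_{t_1}^-$, and $\operatorname{var}X'\le1/(\lambda t_1)$ because $U_{t_1}^-\le1/t_1$. Lemma A1 now gives

$$E\hat Q=Q,\qquad \operatorname{var}\hat Q\le\Big(Q+\frac d{t_1}\Big)\Big(\frac1\lambda+\frac{21}{t_0}\Big)+\frac d{\lambda t_1}. \tag{4.4}$$

By the same lemma, coordinate $j$ is still being followed at time $t\in(t_0,t_1)$ with probability at most $\lambda EV(t_0,t)\le\lambda(\theta_j^2+1/(\kappa t))$. Hence the total number $\mathcal T$ of draws satisfies

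$$E\mathcal T\le\frac{\lambda d}\kappa\log\frac{t_1}{t_0}+\lambda Qt_1+d(t_0+\lambda+2). \tag{4.5}$$

It is a sum of independent terms in $[0,2t_1+2]$. If $E\mathcal T\le(1-\epsilon/2)n$, Bernstein's inequality yields

$$P(\mathcal T>n)\le\exp\{-cn/(t_1+1)\}. \tag{4.6}$$

(a) Choose $\lambda=(1-\epsilon)\lambda_0$, $K=\sqrt\ell$, $t_0=K\lambda$ and $t_1=Kd$. Then $\log(t_1/t_0)\sim\ell$, and (4.5) is at most $(1-\epsilon+o(1))n$. Since $n/t_1\asymp\lambda\sqrt\ell$, the bound (4.6) is $o(1/\lambda)$. Reporting $0$ when $\mathcal T>n$ adds at most $G^2P(\mathcal T>n)$ to the risk. By (4.4), the risk is at most $(G+o(1))/\lambda$.

(b) Choose $\lambda=(1-\epsilon)\lambda_1$, $K=\sqrt{\log d}$, $t_0=K\lambda$ and $t_1=K\lambda d=o(n)$. Under the null hypothesis, (4.5) is at most $(1-\epsilon+o(1))n$, and the expected number of survivors is at most $\lambda Q+1/K\to0$. By (4.6), the size of the test tends to $0$.

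Under the alternative, the test accepts with probability at most $\prod_jE(1-\lambda V_j)^+$. Put $a_j=\lambda EV_j$. By Lemma A1, $a_j\ge\lambda\theta_j^2$ and $\operatorname{var}(\lambda V_j)\le21a_j/K$. If some $a_j\ge2$, the corresponding factor is at most $42/K$ by Chebyshev's inequality. Otherwise Taylor's formula gives, for every $j$,

$$E(1-\lambda V_j)^+\le Ee^{-\lambda V_j}\le e^{-a_j}+\frac{21a_j}{2K}\le e^{-a_j(1-C/K)}.$$

In both cases the product is at most $e^{-(1-\epsilon)x}+o(1)$. An additional independent rejection with probability $\alpha-o(1)$ gives a test of level $\alpha$ and supplies the factor $1-\alpha$. $\square$

**4.4. Proof of Theorem 3.4: lower bounds.** Fix any design, and let $J_i$ be the index chosen at step $i$. Represent the draws as the unit increments of $\Xi_u=\int_0^u\theta_{J_{\lceil s\rceil}}ds+W_u$, where $W$ is a standard Brownian motion. Put

$$S_j(u)=\int_0^u1\{J_{\lceil s\rceil}=j\}\,d\Xi_s,\qquad T_j(u)=\int_0^u1\{J_{\lceil s\rceil}=j\}\,ds .$$

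We omit the argument when $u=n$, so that $\sum_jT_j=n$. The likelihood ratio of $\theta$ against $0$ is $\prod_jL_j(\theta_j)$, where

$$L_j(\vartheta)=\exp(\vartheta S_j-\vartheta^2T_j/2).$$

Whenever $\theta_j=0$, whatever the other coordinates are, $S_j(\cdot)$ is a continuous martingale with quadratic variation $T_j(\cdot)$. Lemma A2 then applies to it. We write $\chi$, $A_j$ and $B_j$ for the objects which the lemma provides.

(a) Define the measure

$$\nu(d\vartheta)=c_n|\vartheta|^{-3}\,1\{\ell/d\le\vartheta^2\le1/\lambda_0\}\,d\vartheta,$$

with $c_n$ chosen so that $d\int\vartheta^2d\nu=G$. Since $\int\vartheta^2d\nu=c_n(\ell-\log\kappa)$, we have $c_n\sim G/(d\ell)$. The total mass satisfies $|\nu|\le c_nd/\ell=O(\ell^{-2})$.

For $\eta\in[1-2\epsilon,1-\epsilon]$, let the $\theta_j$ be i.i.d. under $P_\eta$, with law $(1-\eta|\nu|)\delta_0+\eta\nu$. Then

$$E_\eta Q=\eta G,\qquad \operatorname{var}_\eta Q\le d\int\vartheta^4d\nu\le dc_n/\lambda_0=o(1/\lambda_0). \tag{4.7}$$

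The density of the data with respect to their law at $\theta=0$ is

$$\prod_j(1+\eta D_j),\qquad D_j=\int(L_j(\vartheta)-1)\,\nu(d\vartheta).$$

The score is $\sum_js_j$, with bounded terms $s_j=D_j/(1+\eta D_j)$. When computed from the first $i$ draws, $s_j$ is the posterior mean of the centered variable which equals $1/\eta$ if $\theta_j\ne0$ and $-|\nu|/(1-\eta|\nu|)$ otherwise. As $i$ varies, the $s_j$ are therefore martingales starting at $0$. Only one of them moves at each step, so they are orthogonal.

Let $P^j$ be $P_\eta$ conditioned on $\theta_j=0$. The likelihood ratio of the data under $P_\eta$ against $P^j$ is $1+\eta D_j$. Consequently

$$I(\eta)=\sum_jE_\eta s_j^2=\sum_jE^j\Psi(D_j),\qquad \Psi(z)=\frac{z^2}{1+\eta z}.$$

Split $D_j=D_j'+D_j''$, where

$$D_j'=\int(\chi(L_j)-1)\,d\nu\ge-|\nu|,\qquad D_j''=\int(L_j-\chi(L_j))\,d\nu\ge0 .$$

Since $\Psi'\le1/\eta$ on $(-1/\eta,\infty)$, we have $\Psi(D_j)\le2(D_j')^2+D_j''/\eta$ for large $n$. By the Cauchy–Schwarz inequality and Lemma A2,

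$$E^j(D_j')^2\le C|\nu|\,c_n\ell\,E^jT_j=o(c_n)E^jT_j .$$

Because $E^jL_j(\vartheta)=1$, the lemma also gives

$$E^jD_j''=E^j\int A_j\,d\nu\le c_n(\kappa+\epsilon)E^jT_j .$$

Finally $(1-\eta|\nu|)E^jT_j\le E_\eta T_j$, and these last expectations sum to $n$. Thus

$$I(\eta)\le(1+o(1))\,\frac{c_n(\kappa+\epsilon)n}{\eta}\le(1+o(1))\,\frac{1+\epsilon}{1-2\epsilon}\,G\lambda_0. \tag{4.8}$$

Let an estimator $\hat Q$ have maximal risk $r$ over $\{Q\le G\}$. We may assume $0\le\hat Q\le G$. By (4.7) and Chebyshev's inequality, under $P_\eta$,

$$\|\hat Q-\eta G\|_2\le\sqrt r+\|Q-\eta G\|_2+G\,P_\eta(Q>G)^{1/2}=\sqrt r+o(\lambda_0^{-1/2}).$$

Apply (4.1) to $\hat Q/G$, using (4.8) and $\lambda_0\to\infty$. This gives $\liminf\lambda_0r\ge G(1-2\epsilon)/(1+\epsilon)$, as required.

(b) Put $G=(1+\epsilon)x/\lambda_1$. Draw $\vartheta$ from the distribution $\Pi$ with density $1/(\ell'|\vartheta|)$ on

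$$\{\vartheta:\ \log d\le G/\vartheta^2\le d/\log^2d\},\qquad \ell'=\log(d/\log^3d).$$

Given $\vartheta$, let the $\theta_j$ independently equal $\vartheta$ with probability $p=G/(d\vartheta^2)$, and $0$ otherwise. Since $dp\ge\log d$, the event $Q\ge x_n/\lambda_1$ has probability tending to 1.

Given $\vartheta$, the likelihood ratio against $\theta=0$ is $\Lambda_\vartheta=\prod_j\{1+p(L_j(\vartheta)-1)\}$. Use $L_j\ge\chi(L_j)$, and $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. Under $\theta=0$ this gives

$$\log\Lambda_\vartheta\ge-p\sum_jA_j(\vartheta)+p\sum_jB_j(\vartheta)-p^2\sum_j\{\chi(L_j(\vartheta))-1\}^2 .$$

The $B_j$ are orthogonal, because the $S_j(\cdot)$ have zero cross variation. By Lemma A2, the second moment of the middle term and the absolute mean of the last term are both at most

$$Cp^2\vartheta^2n=CpGn/d=O(1/\log d),$$

uniformly in $\vartheta$. Jensen's inequality and the pathwise bound (A.2) now show that $\Lambda=\int\Lambda_\vartheta\,d\Pi$ satisfies

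$$\log\Lambda\ge-\frac G{d\ell'}\sum_j\int\frac{A_j(\vartheta)}{|\vartheta|^3}\,d\vartheta-o_P(1)\ge-\frac{(\kappa+\epsilon)Gn}{d\ell'}-o_P(1)\ge-(1+\epsilon)^2x-o_P(1).$$

A test $\phi$ of level $\alpha$ therefore accepts under the mixture with probability

$$E_0[(1-\phi)\Lambda]\ge(1-\alpha)e^{-(1+\epsilon)^2x}-o(1).\qquad\square$$

## APPENDIX

**A.1. Technical lemmas.** The first lemma uses the notation of Sections 2.2 and 4.3.

**LEMMA A1.** *For every drift $\vartheta$ and $0<s\le t$,*

(i) $\max\{\vartheta^2,1/(\kappa t)\}\le\mu(t)\le\vartheta^2+1/(\kappa t)$;

(ii) $EV(s,t)=\mu(t)$;

(iii) $\operatorname{var}V(s,t)\le21\,\mu(t)/s$.

PROOF. The variable $tU_t$ is distributed as $(Z+\vartheta\sqrt t)^2-1$, which increases stochastically with $|\vartheta|$. At $\vartheta=0$ its positive and negative parts both have mean $1/\kappa$. Together with $EU_t=\vartheta^2$, this proves (i).

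By time inversion, $Y_v=vS_{1/v}$ is a driftless Brownian motion started at $\vartheta$, and $U_{1/v}=Y_v^2-v$ is a martingale in $v$. On $\{U_t>0\}$, the process $V(1/v,t)$, $v\ge1/t$, is this martingale stopped at its first zero after $1/t$. On the complement it vanishes. It is therefore a martingale with initial value $U_t^+$, which proves (ii).

Its quadratic variation grows at rate $4Y_v^2=4(U_{1/v}+v)$ until it is stopped. Hence

$$\operatorname{var}V(s,t)=\operatorname{var}U_t^++4\int_{1/t}^{1/s}\big[\mu(t)+vP\{V(1/v,t)>0\}\big]\,dv. \tag{A.1}$$

To bound the probability, assume without loss of generality that $\vartheta\ge0$. For $r\le t$, the event $\{V(r,t)>0\}$ is the union of $\mathcal E_+$ and $\mathcal E_-$, where $\mathcal E_\pm=\{\pm S_u>\sqrt u\text{ for all }u\in[r,t]\}$. Clearly $P(\mathcal E_-)\le P(\mathcal E_+)$.

Put $\zeta=S_r/\sqrt r$. Then $P(\mathcal E_+\mid\zeta)$ is nondecreasing in $\zeta$ and vanishes for $\zeta\le1$. Increasing functions of $\zeta$ are nonnegatively correlated given $\zeta>1$, so by (ii),

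$$r\mu(t)\ge E[(\zeta^2-1)1_{\mathcal E_+}]\ge E(\zeta^2-1\mid\zeta>1)\,P(\mathcal E_+)\ge P(\mathcal E_+).$$

For the last step, the conditional mean increases with $\vartheta$ by the monotone likelihood ratio property. At $\vartheta=0$ it equals $\varphi(1)/(1-\Phi(1))>1$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function.

The integrand in (A.1) is thus at most $3\mu(t)$. Also, by (i),

$$\operatorname{var}U_t^+\le\operatorname{var}U_t=4\vartheta^2/t+2/t^2\le(4+2\kappa)\mu(t)/t .$$

Since $16+2\kappa<21$, (iii) follows. $\square$

**LEMMA A2.** *For every $\epsilon>0$ there are a constant $C$ and a bounded function $\chi$ on $(0,\infty)$, with $0\le\chi(z)\le z$, such that the following holds. Let $S(\cdot)$ be a continuous martingale on a finite time interval, starting at $0$, with bounded quadratic variation $T(\cdot)$. Denote the terminal values by $S$ and $T$, and put $L(\vartheta)=\exp(\vartheta S-\vartheta^2T/2)$. Then*

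$$\chi(L(\vartheta))-1=B(\vartheta)-A(\vartheta),$$

*where $B(\vartheta)$ is a stochastic integral with respect to $S(\cdot)$ with bounded integrand, and $A(\vartheta)\ge0$. Moreover,*

$$EB(\vartheta)^2+E\{\chi(L(\vartheta))-1\}^2\le C\vartheta^2ET$$

*and, almost surely,*

$$\int_{\mathbf R}A(\vartheta)\,\frac{d\vartheta}{|\vartheta|^3}\le(\kappa+\epsilon)\,T. \tag{A.2}$$

PROOF. Let $w(u)=c\,e^{-u}(2u-1)^{-1/2}$ on $(1/2,u_0)$ and $w=0$ elsewhere, with $c$ chosen to make $w$ a probability density. As $u_0\to\infty$, we have $c\to\sqrt{2e/\pi}=2\kappa/\pi$. Fix $u_0$ so large that $\pi c/2\le\kappa+\epsilon$, and define

$$\chi(z)=\int\min(z,e^u)\,w(u)\,du .$$

Then $\chi(1)=1$, $0\le\chi(z)\le\min(z,e^{u_0})$ and $0\le z\chi'(z)\le e^{u_0}$. The derivative $\chi'$ is absolutely continuous, with $\chi''(z)=-w(\log z)/z$.

Itô's formula holds for such functions, by the Itô–Tanaka and occupation times formulas [Revuz and Yor (1999), Chapter VI, Section 1]. Apply it to $L_r=\exp(\vartheta S(r)-\vartheta^2T(r)/2)$. This gives the decomposition, with

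$$B(\vartheta)=\vartheta\int L_r\chi'(L_r)\,dS(r),\qquad A(\vartheta)=\frac{c\,\vartheta^2}2\int\frac{1\{1/2<\log L_r<u_0\}}{\sqrt{2\log L_r-1}}\,dT(r).$$

The bound on $EB(\vartheta)^2$ is immediate. The function $u\mapsto\chi(e^u)$ is bounded and Lipschitz, so

$$\{\chi(L)-1\}^2\le C\min(1,\log^2L)\le2C(\vartheta^2S^2+\vartheta^2T).$$

This gives the other moment bound.

For (A.2), fix $r$ with $T(r)>0$. The quadratic $2\log L_r-1=2\vartheta S(r)-\vartheta^2T(r)-1$ takes positive values only if $S(r)^2>T(r)$. In that case it equals $T(r)(\vartheta-\vartheta_-)(\vartheta_+-\vartheta)$, where the roots have the same sign and $\vartheta_-\vartheta_+=1/T(r)$. Therefore

$$\int_{\vartheta_-}^{\vartheta_+}\frac{d\vartheta}{|\vartheta|\sqrt{T(r)(\vartheta-\vartheta_-)(\vartheta_+-\vartheta)}}=\frac{\pi}{\sqrt{T(r)\vartheta_-\vartheta_+}}=\pi .$$

By Fubini's theorem, the left side of (A.2) is at most $(\pi c/2)T$. $\square$

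To obtain (3.1), apply Lemma A2 to a Brownian motion stopped at $T\wedge t$. Then

$$E_0A(\vartheta)=E_0\{L-\chi(L)\}\ge E_\vartheta\big[\{1-\chi(L_t)/L_t\}\,1\{T>t\}\big].$$

For $\vartheta\ne0$ we have $L_t\to\infty$ almost surely under $P_\vartheta$, so the right side tends to $P_\vartheta(T=\infty)$. Now use (A.2) and Fatou's lemma, and let $\epsilon\to0$.
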